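\documentclass[12pt]{article}

\usepackage[margin = 1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsfonts, amsmath, hyperref}
\usepackage[title]{appendix}

\DeclareMathOperator{\var}{var}

\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Limits of nonlinear shrinkage in large-scale multivariate linear regression with unknown error distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\begin{abstract}
We ask how far linear shrinkage can be improved in multivariate regression with $n$ observations, $p<n$ features and arbitrarily many outcomes, when each outcome has its own unknown error distribution. For every full-rank design we construct finitely many models that give the data exactly the same distribution. Each has a nonlinear rule with nearly zero risk, yet no procedure does appreciably better than linear shrinkage in all of them. We also find a sharp boundary for polynomial rules. With independent outcomes, bounded regression coefficients and moment conditions, the best rule of degree $d$ can be learned if and only if $d$ is at most an integer $d^\star$ determined by the design and the test point. If the prediction involves an intercept, then $d^\star\le n-1$. For almost every design and test point, $d^\star$ equals $n!+2n-2$ when $p=1$ and $n\ge3$, equals $4$ when $p=n-1\ge4$, and grows as $(n!)^{1/p}e^{o(n)}$ for fixed $p$.
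\end{abstract}

\section{Introduction}

This paper concerns regression problems in which a very large number of outcomes share one small design, as in genomics. The training data for the $k$th outcome are
\begin{equation}\label{setup}
  Y_k = XB_k+\epsilon_k\in\mathbb R^n,\qquad k=1,\ldots,q,
\end{equation}
where $X$ is a fixed $n\times p$ matrix of rank $p<n$ with rows $X_i^\top$. The rows of the $n\times q$ error matrix are independent and identically distributed with mean zero. The entries of $\epsilon_k$ are therefore a sample from some distribution $F_k$, which is unknown and may change with $k$. Given a test point $X_0\ne0$, we wish to estimate the conditional means $\mu_k=X_0^\top B_k$ under average squared error.

\citet{wang2021} proposed rescaling the coordinates of the least squares estimates $\hat B_k$, with factors that minimize an unbiased risk estimate. For normal errors that are not too strongly correlated, they showed that this matches the best linear rule as $q\to\infty$. They suggested moving to richer classes of rules, and they named the need for normally distributed estimates as a limitation. In fact their risk estimate uses only two moments, so it remains unbiased throughout model \eqref{setup}. We study how far beyond linear rules one can go while keeping this freedom from distributional assumptions.

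With normal errors of known variance, nonparametric empirical Bayes methods attain the risk of the best separable rule, even under correlation \citep{han2026}. With unknown $F_k$, the closest work treats replicated measurements, where $X$ is a column of ones. \citet{johns1957} and \citet{ignatiadis2023} attain the Bayes risk for $n-1$ replicates, and the latter authors improve on it by averaging. They observe that in regular problems the lost replicate costs $O(n^{-2})$. The binomial example of \citet{robbins1956} indicates that some loss is unavoidable, since its Bayes rule involves one more moment of the prior than the data identify. Work on short panels addresses the related problem of identifying moments and distributions of random coefficients \citep{arellano2012, botosaru2026}.

We give two answers that hold for every design. The first is a sharp threshold for the degree of a polynomial rule that can be learned. It can be far larger than $n$, but it is always finite. The second is an example in which the Bayes rule is almost perfect and almost none of its advantage over linear shrinkage can be secured, even with $q=\infty$. For replicated measurements with unit error variance, the unavoidable loss is then nearly $1/n$, the whole risk of the sample mean.

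\section{Method}

Let $\widetilde X_k$ be the vector of all monomials of degree at most $d$ in the entries of $Y_k$. A polynomial rule predicts $\widetilde X_k^\top\Theta$ and has loss
\[
  \ell_q(\Theta)=\frac1q\sum_{k=1}^q(\mu_k-\widetilde X_k^\top\Theta)^2 .
\]
When $d=1$, the rule with the least expected loss is an affine function of $\hat B_k$, because the residuals have mean zero and are uncorrelated with $\hat B_k$. If no coordinate of $X_0$ is zero, these affine functions are exactly the rules of \citet{wang2021}.

To minimize the risk we need an unbiased estimate of $\mu_kE\widetilde X_k$. We reduce its existence to a question about polynomials $Q(z,t)$ in $z\in\mathbb R^p$ and $t\in\mathbb R^n$. Let $\mathcal A$ be the algebra of those $Q$ that are symmetric in $t_1,\ldots,t_n$ and satisfy $\partial Q/\partial t_n=0$ on $\{t_n=0\}$. It contains every moment polynomial $E(z^\top B_k+t^\top\epsilon_k)^j$. Write
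\[
  Q^X(t)=Q(X^\top t,t),\qquad DQ=X_0^\top\nabla_zQ,\qquad
  \mathcal K=\{Q\in\mathcal A: Q^X=0\}.
\]
For a moment polynomial, $Q^X$ lists moments of the data, while $(DQ)^X$ lists the quantities that we need. We call a homogeneous $Q\in\mathcal K$ an \emph{obstruction} if $(DQ)^X\ne0$, and define
\[
  d^\star=d^\star(X,X_0)=(\text{least degree of an obstruction})-2 .
\]

\begin{prop}\label{prop}
If $d\le d^\star$, there is a vector $H$ of polynomials of degree at most $d+1$, depending only on $(X,X_0,d)$, such that $EH(Y_k)=\mu_kE\widetilde X_k$ for every $B_k$ and every mean-zero $F_k$ with $d+1$ finite moments.
\end{prop}

Put $\hat\Gamma=q^{-1}\sum_k\widetilde X_k\widetilde X_k^\top$ and $\hat H=q^{-1}\sum_kH(Y_k)$. When the errors have $2d$ moments, $\Theta^\top\hat\Gamma\Theta-2\hat H^\top\Theta$ is unbiased for the risk, up to a term that does not involve $\Theta$. Minimizing it, with a cutoff $c>0$ to guard against singularity, gives
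\begin{equation}\label{estimator}
  \hat\Theta_q=
  \begin{cases}
    \hat\Gamma^{-1}\hat H & \text{if }\lambda_{\min}(\hat\Gamma)\ge c,\\
    0 & \text{otherwise.}
  \end{cases}
\end{equation}

\section{Theoretical properties}

\subsection{Theoretical results for polynomial rules}

We hold $X$ and $X_0$ fixed and let $q$ grow. For $b>0$ and $C_0>1$, let $\mathcal M_q$ be the set of models \eqref{setup} in which, for every $k$, $\|B_k\|\le b$ and
\begin{equation}\label{moments}
  C_0^{-1}Eg(Z)^2\le\int g^2\,dF_k\le C_0Eg(Z)^2
\end{equation}
for all polynomials $g$ of degree at most $2d$, where $Z\sim N(0,1)$. Any distribution with $4d$ moments and infinite support satisfies \eqref{moments} for some $C_0$.

Let $\lambda_1$ be the largest eigenvalue of the $q\times q$ matrix of maximal correlations between the errors of a single observation. For jointly normal errors with unit variances, maximal correlations are absolute correlations \citep{gebelein1941}. In that case $\lambda_1$ is the measure of dependence used by \citet{wang2021}.

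\begin{theorem}\label{upper}
If $1\le d\le d^\star$, there are $c,C>0$, depending only on $(X,X_0,d,b,C_0)$, such that the estimator \eqref{estimator} satisfies, in every model in $\mathcal M_q$,
\[
  E\Big\{\ell_q(\hat\Theta_q)-\min_\Theta\ell_q(\Theta)\Big\}\le C\lambda_1/q .
\]
\end{theorem}

One degree higher, every method of choosing $\Theta$ fails.

\begin{theorem}\label{lower}
If $d>d^\star$, then for every $b>0$ and $C_0>1$,
\[
  \liminf_{q\to\infty}\ \inf_{\tilde\Theta}\ \sup_{\mathcal M_q}
  E\Big\{\ell_q(\tilde\Theta)-\min_\Theta\ell_q(\Theta)\Big\}>0,
\]
where the infimum is over all estimators of $\Theta$. This remains true if the supremum is restricted to independent outcomes.
\end{theorem}

The proof uses smooth error densities that can be taken arbitrarily close to the standard normal in total variation. It remains to evaluate the threshold. Define
\[
  m(n,p)=\max\Big\{\lfloor n/p\rfloor!,\ \prod_{j=1}^n\lfloor j^{1/p}\rfloor\Big\}.
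\]
Below, ``almost every'' refers to Lebesgue measure.

\begin{theorem}\label{values}
The threshold has the following properties.
\begin{enumerate}
\item[(a)] For every $(X,X_0)$, $1\le d^\star\le n!+2n-2$. The upper bound is attained if $p=1$, $n\ge3$ and the entries of $X$ are distinct and nonzero.
\item[(b)] For almost every $(X,X_0)$,
\[
  m(n,p)\le d^\star+2\le(n+1)p\,(e\,n!)^{1/p}+2n .
\]
For such designs, $d^\star=(n!)^{1/p}e^{o(n)}$ as $n\to\infty$ with $p$ fixed.
\item[(c)] If $p=n-1\ge4$, then $d^\star=4$ for almost every $(X,X_0)$.
\item[(d)] If the first column of $X$ consists of ones and $X_{01}\ne0$, then $d^\star\le n-1$. Equality holds if $p=1$. If $p\ge2$ and $m(n,p-1)>n$, equality holds for almost every choice of the other columns.
\end{enumerate}
\end{theorem}

For example, take $n=5$ and a generic test point. The threshold is $128$ for one generic feature, but it is $4$ for four generic features and also for an intercept alone. With $n=100$, an intercept and up to twenty generic features, it is $99$.

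The case $p=1$ of (d) is in the spirit of the degree theory of \citet{halmos1946}. The factorials arise because permuting the observations preserves the law of the errors but moves the signal. The data therefore supply up to $n!$ projections of the joint law of the two, and finitely many projections determine moments up to a finite order, a principle that goes back to \citet{renyi1952}.

\subsection{Theoretical results for unrestricted rules}

Theorem \ref{lower} covers only procedures that output a polynomial rule, and its constant may be small. Our main lower bound covers all procedures and has the best possible size. Given a prior $G$, we draw the pairs $(B_k,F_k)$ independently from $G$, generate independent outcomes from \eqref{setup}, and write $E_G$ for the resulting expectation. Let $\Phi$ be the standard normal distribution function.

\begin{theorem}\label{main}
Fix any $X$ of rank $p<n$, any $X_0\ne0$ and any $\tau,\eta>0$. Put
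\[
  r=X_0^\top(X^\top X+\tau^{-2}I)^{-1}X_0 .
\]
There are finitely many priors $G_1,\ldots,G_L$, not depending on $q$, such that:
\begin{enumerate}
\item[(a)] The data have exactly the same distribution under all of them.
\item[(b)] Under each $G_s$, $F_k$ is symmetric about zero and finitely supported, and $E_{G_s}\sup_u|F_k(u)-\Phi(u)|\le\eta$. The best affine function of $Y_k$ has risk $r$.
\item[(c)] For each $s$ there is a bounded function $f_s$ with $E_{G_s}\{\mu_k-f_s(Y_k)\}^2\le\eta$.
\item[(d)] For every $q$ and every procedure $\delta$,
\[
  \max_{s}\ E_{G_s}\Big[\frac1q\sum_{k=1}^q\{\mu_k-\delta_k(Y_1,\ldots,Y_q)\}^2\Big]\ge r-\eta .
\]
\end{enumerate}
\end{theorem}

Part (d) alone would follow from a normal prior with normal errors, but there the Bayes rule is linear and nothing is being missed. The content of the theorem is that (d) holds together with (a) and (c). The bound applies even to a statistician who is told the distribution of the data.

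As $\tau\to\infty$, $r$ increases to $X_0^\top(X^\top X)^{-1}X_0$, which is the risk of least squares under each $G_s$. The unavoidable excess over the Bayes risk can thus be arbitrarily close to the entire risk of least squares. It cannot be larger, since least squares is always available.

In the construction, the fine digits of $Y_k$ carry $L$ candidate values of $\mu_k$. Under $G_s$ the $s$th candidate is accurate, and the others are decoys drawn from a posterior distribution. The difficulty is to arrange this with errors that are independent and identically distributed given $F_k$. We use a Riesz product \citep[Chapter V]{zygmund1959} to spread the message over $n$ atoms of $F_k$, so that fewer atoms reveal nothing. This last idea comes from secret sharing and private computation \citep{feige1994}.

\section{Discussion}

The strategy of \citet{wang2021} extends without normality up to degree $d^\star$, and no other way of fitting polynomial rules extends further. No procedure attains the nonparametric Bayes risk throughout model \eqref{setup}, whatever the design. A guarantee of that kind needs some restriction on the error distributions, and symmetry together with average closeness to the normal in Kolmogorov distance is not enough.

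Our results have limitations. We have not tracked how the constant in Theorem \ref{upper} depends on $d$, and we do not claim that rules of very high degree are practical. The rules $f_s$ in Theorem \ref{main} oscillate rapidly, so the theorem does not address error densities that are uniformly smooth. Finally, for generic designs with $1<p<n-1$ we have only bounds on $d^\star$, and we leave its exact value open.

\begin{appendices}

\section{Proof of Proposition \ref{prop}}

Fix $j\le d$. No obstruction has degree $j+1$, so $Q^X\mapsto(DQ)^X$ is a well-defined linear map as $Q$ ranges over the forms of degree $j+1$ in $\mathcal A$. Extend it to a linear map $\mathcal L$ from all forms of degree $j+1$ in $t$ to forms of degree $j$.

Take $Q(z,t)=E(z^\top B_k+t^\top\epsilon_k)^{j+1}$. It belongs to $\mathcal A$ because the entries of $\epsilon_k$ are independent and identically distributed with mean zero. Moreover
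\[
  Q^X(t)=E(t^\top Y_k)^{j+1},\qquad (DQ)^X(t)=(j+1)\mu_kE(t^\top Y_k)^j .
\]
By linearity, $E\,\mathcal L\{(t^\top Y_k)^{j+1}\}=(j+1)\mu_kE(t^\top Y_k)^j$. Comparing coefficients of the monomials in $t$ gives the entries of $H$ that correspond to monomials of degree $j$.

\section{Proof of Theorem \ref{upper}}

Condition \eqref{moments} is an ordering of moment matrices. Taking Kronecker powers extends it to polynomials of degree at most $2d$ in $n$ independent errors, with $C_0^n$ in place of $C_0$. Since $B_k$ ranges over a compact set, there is $c>0$ with $\lambda_{\min}(E\widetilde X_k\widetilde X_k^\top)\ge2c$ throughout $\mathcal M_q$. For the same reason, the entries of $\widetilde X_k\widetilde X_k^\top$ and of $H(Y_k)-\mu_k\widetilde X_k$ have uniformly bounded variances.

The maximal correlation between two vectors formed from independent copies of a pair equals that of the pair \citep{witsenhausen1975}. Hence, for any square-integrable $g_k(Y_k)$,
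\[
  \var\Big\{\frac1q\sum_kg_k(Y_k)\Big\}\le\frac{\lambda_1}q\max_k\var g_k(Y_k).
\]
Let $U=\hat H-q^{-1}\sum_k\mu_k\widetilde X_k$, which has mean zero by Proposition \ref{prop}. It follows that $E\|U\|^2$ and $E\|\hat\Gamma-E\hat\Gamma\|_F^2$ are both $O(\lambda_1/q)$.

If $\lambda_{\min}(\hat\Gamma)\ge c$, the excess loss equals $U^\top\hat\Gamma^{-1}U\le\|U\|^2/c$. Otherwise it is at most $\ell_q(0)\le b^2\|X_0\|^2$. The second case forces $\|\hat\Gamma-E\hat\Gamma\|_F>c$, so it has probability $O(\lambda_1/q)$.

\section{Proof of Theorem \ref{lower}}

Let $Q$ be an obstruction of degree $d^\star+2\le d+1$, and let $J\ge\deg Q$ be even. With $\phi$ the standard normal density and $\mathrm{He}_j$ the Hermite polynomials, consider
\[
  \phi(u)\Big\{1+\sum_{j=2}^Ja_j\mathrm{He}_j(u)\Big\}.
\]
If $a_J$ is small and positive and the other $a_j$ are much smaller, this is the density of a mean-zero law $F_a$ that satisfies \eqref{moments}. We restrict $a$ to a nonempty open set of such values. The moment generating function of $F_a$ is $e^{u^2/2}(1+\sum_ja_ju^j)$.

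Let $S_a(t)=\prod_{i=1}^n(1+\sum_ja_jt_i^j)$. Expanded in the monomial symmetric polynomials with exponents in $\{0,2,\ldots,J\}$, its coefficients are distinct monomials in $a$. These are linearly independent on any open set, so the $S_a$ span all of those symmetric polynomials. Since $Q\in\mathcal A$, we can write it as a finite sum $\sum_ac_a(z)S_a(t)$ with polynomial $c_a$.

Take a smooth density $\psi$ supported in $\{\|\beta\|\le b\}$, with moment generating function $M_\psi$. Define a finite signed measure on pairs $(\beta,F)$ by
\[
  \nu=\sum_a\{c_a(-\nabla)\psi\}(\beta)\,d\beta\otimes\delta_{F_a}.
\]
Integration by parts gives
\begin{equation}\label{mgf}
  \int e^{z^\top\beta}E_Fe^{t^\top\epsilon}\,d\nu=Q(z,t)M_\psi(z)e^{\|t\|^2/2}.
\end{equation}
Thus $\nu$ is nonzero and has total mass zero. Its Jordan decomposition is $\nu=\kappa(G_+-G_-)$, with $\kappa>0$ and probability measures $G_\pm$.

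Setting $z=X^\top t$ in \eqref{mgf} shows that $Y_k$ has the same law under $G_+$ and $G_-$. Applying $D$ first shows that
\[
  \kappa\,(E_{G_+}-E_{G_-})\,\mu_ke^{t^\top Y_k}=(DQ)^X(t)\,M_\psi(X^\top t)\,e^{\|t\|^2/2}.
\]
The right side has a nonzero term of degree $d^\star+1\le d$. Therefore $E_{G_+}\mu_k\widetilde X_k\ne E_{G_-}\mu_k\widetilde X_k$.

Draw the $(B_k,F_k)$ independently from either prior, with independent outcomes. Every realized model lies in $\mathcal M_q$. By the law of large numbers, $\hat\Gamma$ converges to a positive definite matrix $\Gamma$ that is the same for both priors. The minimizer $\hat\Theta_q^\star$ of $\ell_q$ converges to $\Theta_\pm=\Gamma^{-1}E_{G_\pm}\mu_k\widetilde X_k$, and $\Delta=\|\Theta_+-\Theta_-\|>0$.

Any estimator $\tilde\Theta$ has the same law under both priors. So, for one of the two signs, $\|\tilde\Theta-\Theta_\pm\|\ge\Delta/2$ with probability at least $1/2$. Under that prior,
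\[
  \ell_q(\tilde\Theta)-\ell_q(\hat\Theta_q^\star)
  =(\tilde\Theta-\hat\Theta_q^\star)^\top\hat\Gamma(\tilde\Theta-\hat\Theta_q^\star)
  \ge\lambda_{\min}(\Gamma)\Delta^2/32
\]
with probability at least $1/2-o(1)$, uniformly in $\tilde\Theta$. The supremum over models is at least the average under the prior.

\section{Proof of Theorem \ref{values}}

We repeatedly use the following fact. If a matrix whose entries are polynomials in $X$ is injective for one $X$, then it is injective for almost every $X$. Write $P_j=\sum_it_i^j$, so that $P_j\in\mathcal A$ for $j\ge2$. Homogeneous components of elements of $\mathcal K$ lie in $\mathcal K$.

\begin{lemma}\label{power}
An element of $\mathcal A$ of degree at most $n$ is a polynomial in $z,P_2,\ldots,P_n$.
\end{lemma}

\noindent\emph{Proof.}
By symmetry it equals $W(z,P_1,\ldots,P_n)$ for some polynomial $W$. On $\{t_n=0\}$ its derivative in $t_n$ is $\partial W/\partial P_1$. By degree, this derivative involves only $z,P_1,\ldots,P_{n-1}$, which are algebraically independent on $\{t_n=0\}$. Hence $\partial W/\partial P_1=0$.

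\begin{lemma}\label{generic}
For almost every $n\times p$ matrix $X$, every nonzero $Q(z,t)$ that is symmetric in $t$ and has $Q^X=0$ has degree at least $m(n,p)$.
\end{lemma}

\noindent\emph{Proof.}
Such a $Q$ vanishes at $z=\sum_jt_jX_{i_j}$ for every ordering $(i_1,\ldots,i_n)$ of the rows.

For the first term of $m(n,p)$, it suffices to treat one design. Form $p$ disjoint blocks of $\lfloor n/p\rfloor$ rows. Let $X_i$ be $i$ times the $l$th coordinate vector if row $i$ is in block $l$, and zero if it is in no block. For almost every $t$, the zeros of $Q(\cdot,t)$ include a product grid with $\lfloor n/p\rfloor!$ points on each side. If $\deg Q<\lfloor n/p\rfloor!$, this forces $Q=0$.

For the second term, put $r_j=\lfloor j^{1/p}\rfloor$, $N_0=1$ and $N_j=r_jN_{j-1}$. The orders of vanishing of a nonzero polynomial $g$ over a grid $S^p$ sum to at most $|S|^{p-1}\deg g$ \citep{dvir2013}. A set of $j$ points can contain a grid with $|S|=r_j$. So almost every $X$ has the following property for all $j\le n$ and $v\ge1$:
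\begin{quote}
$(*)$ A nonzero polynomial that vanishes to order at least $v$ at $j$ rows of $X$ has degree at least $r_jv$.
\end{quote}
Define the \emph{trailing coefficient} of a nonzero $Q(z,t_1,\ldots,t_j)$ by taking the coefficient of the lowest power of $t_j$ present, then of $t_{j-1}$, and so on to $t_1$. It is a nonzero polynomial in $z$. We claim that if $Q$ vanishes at $z=\sum_lt_lX_{i_l}$ for every ordering of some set of $j$ rows, then its trailing coefficient vanishes to order at least $N_j$ at $z=0$. The case $j=n$ proves the lemma.

For $j=0$ the hypothesis says that $Q(0)=0$, which is the claim. For $j\ge1$, write the polynomial left after treating $t_j,\ldots,t_2$ as $t_1^aW(z,t_1)$, where $W(z,0)$ is the trailing coefficient. Fix a row $X_i$ in the set. For all but finitely many $u$, the polynomial $Q(z+uX_i,u,t_2,\ldots,t_j)$ has trailing coefficient $u^aW(z+uX_i,u)$, and it satisfies the hypothesis for the other $j-1$ rows.

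By induction, all $z$-derivatives of $W$ of order less than $N_{j-1}$ vanish on the line $\{(uX_i,u):u\in\mathbb R\}$. This line passes through the origin, so the same holds for every homogeneous component of $W$. Setting $t_1=1$ and applying $(*)$ shows that every nonzero component has degree at least $r_jN_{j-1}=N_j$. The same is then true of every monomial of $W(z,0)$, which proves the claim.

\paragraph{Part (a).}
A form in $\mathcal A$ of degree at most two is $W(z)+aP_2$, with $W$ a form. Suppose that it lies in $\mathcal K$. Taking $t=0$, and then $t\ne0$ with $X^\top t=0$, gives $a=0$. Then $W=0$, because $X$ has rank $p$. So $d^\star\ge1$.

Next put $x=XX_0$ and $R=\prod_v(X_0^\top z-v^\top t)$, where $v$ runs over the distinct rearrangements of $x$. Then $Q=(t_1\cdots t_n)^2R$ lies in $\mathcal K$, and
\[
  (DQ)^X=\|X_0\|^2(t_1\cdots t_n)^2\prod_{v\ne x}(x-v)^\top t\ne0 .
\]
This is an obstruction of degree at most $n!+2n$.

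Now let $p=1$ and $n\ge3$, with distinct nonzero entries in $X$. By symmetry, a nonzero $Q\in\mathcal K$ is divisible by all $n!$ factors of $R$. So $Q=RS$ with $S$ symmetric in $t$, and
\[
  S\,\partial R/\partial t_n+R\,\partial S/\partial t_n=0\quad\text{on }\{t_n=0\}.
\]
If $S$ vanishes identically on this hyperplane, so does $\partial S/\partial t_n$. Then $(t_1\cdots t_n)^2$ divides $S$, and $\deg S\ge2n$.

Otherwise, restrict everything to the hyperplane. The $n!$ factors of $R$ remain distinct, and none divides $\partial R/\partial t_n$, because every $v_n$ is nonzero. All of them therefore divide the restriction of $S$, so $\deg S\ge n!\ge2n$. In both cases $\deg Q\ge n!+2n$.

\paragraph{Part (b).}
The lower bound follows from Lemma \ref{generic}. For the upper bound, let $Q$ be a nonzero form of least degree in $\mathcal K$. It must depend on $z$, so $DQ\ne0$ for all $X_0$ outside a proper subspace. As $DQ\in\mathcal A$ has smaller degree, it is not in $\mathcal K$. Thus, for every $X$ and almost every $X_0$,
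\begin{equation}\label{least}
  d^\star+2=\min\{\deg Q:0\ne Q\in\mathcal K\}.
\end{equation}
Let $a=\lfloor(e\,n!)^{1/p}\rfloor$. Consider polynomials that are symmetric in $t$, with degree at most $npa$ in $t$ and at most $a$ in each $z_l$. They form a space of dimension at least
\[
  \frac{(a+1)^p}{n!}\binom{npa+n}{n}
  >\Big(1+\frac1n\Big)^n\binom{npa+n}{n}
  \ge\binom{(n+1)pa+n}{n}.
\]
The right side is the dimension of the polynomials in $t$ of degree at most $(n+1)pa$. So some nonzero $Q$ in the space has $Q^X=0$, and $(t_1\cdots t_n)^2Q\in\mathcal K$ gives the upper bound. The asymptotic formula follows because $\lfloor j^{1/p}\rfloor/j^{1/p}\to1$.

\paragraph{Part (c).}
Let $v$ be a unit vector with $X^\top v=0$. Every $t$ can be written as $X(X^\top X)^{-1}z+wv$ with $z=X^\top t$. In these coordinates $w^2$ equals $W=P_2-z^\top(X^\top X)^{-1}z$, and $P_3=a_0(z,w^2)+w\,a_1(z,w^2)$ for polynomials $a_0,a_1$. Hence
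\[
  \{P_3-a_0(z,W)\}^2-W\,a_1(z,W)^2
\]
is an element of $\mathcal K$ of degree six. It is nonzero because $z,P_2,P_3$ are algebraically independent in $\mathcal A$.

By \eqref{least}, it remains to find one design for which $\mathcal K$ has no nonzero form of degree five. Lower degrees are covered by multiplying by a power of $z_1$. Take $X$ with columns spanning the orthogonal complement of $\mathbf 1=(1,\ldots,1)^\top$. By Lemma \ref{power}, a form of degree five in $\mathcal K$ is
\[
  Q=g_5+g_2P_3+g_1P_4+g_0P_5,
\]
where $g_j$ is a polynomial in $z$ and $P_2$ that is a form of degree $j$. Put $t=u+w\mathbf 1$ with $\sum_iu_i=0$, and differentiate $Q^X=0$ at $w=0$. This gives
\[
  3g_2^X(u)P_2(u)+4g_1^X(u)P_3(u)+5g_0P_4(u)=0,
\]
which also holds for complex $u$ with zero sum.

Taking $u$ to be the fourth roots of unity, padded with zeros, gives $g_0=0$. Taking the cube roots of unity, padded with zeros and in any order, gives $g_1^X(u)=0$. These vectors span the complex zero-sum hyperplane, so $g_1=0$. Now $g_5^X$ and $g_2^X$ are even in $w$ while $P_3$ is not, so $g_2^X=g_5^X=0$. Since $P_2$ and the entries of $X^\top t$ are algebraically independent, $Q=0$.

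\paragraph{Part (d).}
The elementary symmetric polynomials $\sigma_j$ satisfy
\[
  \sum_{j\ge0}\sigma_ju^j=\exp\Big\{\sum_{j\ge1}(-1)^{j-1}P_ju^j/j\Big\}.
\]
Expanding formally gives $\sigma_{n+1}=W(P_1,\ldots,P_{n+1})$ with $\partial W/\partial P_1=\sigma_n$. In $n$ variables $\sigma_{n+1}=0$. So $Q=W(z_1,P_2,\ldots,P_{n+1})$ lies in $\mathcal K$, and $(DQ)^X=X_{01}t_1\cdots t_n\ne0$. This shows that $d^\star\le n-1$.

Conversely, suppose that $0\ne Q\in\mathcal K$ has degree at most $n$. By Lemma \ref{power} and the algebraic independence of $P_1,\ldots,P_n$, substituting $P_1$ for $z_1$ leaves a nonzero polynomial that is symmetric in $t$. If $p=1$, this contradicts $Q^X=0$. If $p\ge2$ and $m(n,p-1)>n$, it contradicts Lemma \ref{generic} for the other $p-1$ columns.

\section{Proof of Theorem \ref{main}}

We work with one outcome and write $\beta$, $\mu$ and $Y$ for $B_k$, $\mu_k$ and $Y_k$. Angles lie in $\mathbb R/2\pi\mathbb Z$, and their densities are relative to the uniform law. The Fej\'er kernel $K_J$ is a trigonometric polynomial and a probability density. An independent angle with this density is denoted by $\xi_J$, and it tends to zero in probability as $J\to\infty$.

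Call a function \emph{band-limited} if it is the Fourier transform of a finite complex measure with compact support. Such functions are bounded. They are closed under sums, products, composition with linear maps and convolution with finite measures. We use two facts.

\begin{enumerate}
\item[(F1)] For a band-limited $h$ and a vector $v$, there is a constant $C$ such that $\int u^jh(x+uv)e^{i\omega u}du=0$ for all $x$ and all $|\omega|>C$, whenever $(1+|u|^j)h(x+uv)$ is integrable in $u$.
\item[(F2)] Let the rows of $\Omega$ be linearly independent over the integers. Let $h(\beta,y,\alpha)$ be continuous in the vector of angles $\alpha$, with $\sup_\alpha|h|$ integrable. Then, as $T\to\infty$,
\[
  \iint h(\beta,y,T\Omega y)\,d\beta\,dy\to\iiint h(\beta,y,\alpha)\,d\beta\,dy\,d\alpha .
\]
\end{enumerate}
Fact (F1) holds because the Fourier transform of $h$ along the line vanishes outside a fixed interval, and so do its derivatives. For trigonometric polynomials in $\alpha$, (F2) is the Riemann--Lebesgue lemma. The general case follows from Fej\'er approximation and dominated convergence.

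Fix a small $\zeta>0$. The parameters below are chosen in the order in which they appear.

\paragraph{Step 1: a nearly normal baseline.}
Let $g$ be the density of a standardized sum of at least two independent variables with density proportional to $(\sin u/u)^4$. It is even, positive and band-limited, with variance one. By the local limit theorem, it tends to the normal density $\phi$ in $L^1$ as the number of summands grows. Define
\[
  \psi(\beta)=\prod_{l=1}^p\tau^{-1}g(\beta_l/\tau),\qquad
  \rho(\beta,y)=\psi(\beta)\prod_{i=1}^ng(y_i-X_i^\top\beta),\qquad
  \rho_Y(y)=\int\rho(\beta,y)\,d\beta .
\]
Write $E_0$ and $\var_0$ for moments under $\rho$, and let $\bar\mu$ be $\mu$ clipped to $[-c,c]$. If $g$ were $\phi$, then $E_0\var_0(\bar\mu\mid Y)$ would tend to $r$ as $c\to\infty$. For fixed $c$ this quantity is an infimum of expected losses bounded by $4c^2$, so it is continuous in total variation. We can therefore fix $c$, and then $g$, with
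\begin{equation}\label{baseline}
  E_0\var_0(\bar\mu\mid Y)\ge r-\zeta,\qquad\|g-\phi\|_1\le\zeta .
\end{equation}

\paragraph{Step 2: a signal and its decoys.}
By dominated convergence, choose a small $\theta>0$ and then a large $J$ such that
\begin{equation}\label{signal}
  E_0\{\mu-\theta^{-1}\sin(\theta\mu+\xi_J)\}^2\le\zeta .
\end{equation}
Put $V=(|\mu|+1/\theta)^2$. Define the decoy density $\gamma(a\mid y)=E_0\{K_J(a-\theta\mu)\mid Y=y\}$, which is positive. Given $(\beta,Y)$, let $\alpha_1,\alpha_2,\ldots$ be independent with density $\gamma(\cdot\mid Y)$. Choose $L$ with
\begin{equation}\label{decoy}
  4c^2E_0\Big|\frac1L\sum_{s=1}^L\frac{K_J(\alpha_s-\theta\mu)}{\gamma(\alpha_s\mid Y)}-1\Big|\le\zeta .
\end{equation}
This is possible by the $L^1$ law of large numbers and dominated convergence, since the ratios are nonnegative with conditional mean one. Next let
\[
  w=\{1-(1-\rho_Y/\|\rho_Y\|_\infty)^N\}^L,
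\]
with the integer $N$ so large that $E_0[\{1-w(Y)\}V]\le\zeta$. Note that $0\le w\le1$ and that $w/\rho_Y^{L-1}$ is a polynomial in $\rho_Y$.

Since $V$ is integrable, there is $\zeta'\in(0,\zeta]$ such that $E(V1_{\mathcal E})\le\zeta$ whenever $\beta$ has density $\psi$ and $P(\mathcal E)\le4\zeta'$. Choose $M\ge n^2/\zeta'$ so large that the empirical distribution function of $M$ draws from $g$ has expected uniform error at most $\zeta$. Put $\kappa=\pi\zeta'/(2M)^n$, and choose $J'$ with $P(|\xi_{J'}|\ge\kappa)\le\zeta'$.

For $s=1,\ldots,L$, define densities for $\alpha=(\alpha_0,\ldots,\alpha_L)$ by
\begin{align*}
  \Psi_s(\alpha\mid\beta,y)
  &=K_{J'}(\alpha_0)\Big\{1-w(y)+w(y)K_J(\alpha_s-\theta\mu)\prod_{1\le l\le L,\ l\ne s}\gamma(\alpha_l\mid y)\Big\},\\
  \bar\Psi(\alpha\mid y)
  &=K_{J'}(\alpha_0)\Big\{1-w(y)+w(y)\prod_{l=1}^L\gamma(\alpha_l\mid y)\Big\}.
\end{align*}
The definition of $\gamma$ gives, for every $s$, $\alpha$ and $y$,
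\begin{equation}\label{same}
  \int\Psi_s(\alpha\mid\beta,y)\rho(\beta,y)\,d\beta=\bar\Psi(\alpha\mid y)\rho_Y(y).
\end{equation}
Each $\Psi_s$ is a trigonometric polynomial in $\alpha$ with constant term one, and its coefficients are band-limited in $(\beta,y)$. Indeed, $\rho_Y$ and the coefficients of $\rho_Y\gamma$ are convolutions of $\prod_ig(y_i)$ with finite measures, and the factor $w$ clears the denominators.

\paragraph{Step 3: the priors.}
For $e\in\mathbb R^M$, let $F_e=(2M)^{-1}\sum_j(\delta_{e_j}+\delta_{-e_j})$. A sample of size $n$ from $F_e$ can be written as $Ae$, where $A$ is independent of $(\beta,e)$ and its $n$ rows are independent and uniform on the $2M$ signed coordinate vectors. Call $A$ \emph{regular} if its rows use distinct columns. This fails with probability at most $n^2/M\le\zeta'$.

Call two regular matrices equivalent if they have the form $A$ and $SA$, where $S$ is a signed permutation matrix with $SX=X$. Let $\mathcal R$ contain one representative of each class. For each $A\in\mathcal R$ choose a real matrix $\Omega_A$ with $n$ columns and with rows indexed by $0,\ldots,L$. Choose all the entries of all these matrices to be linearly independent over the countable field generated by the entries of $X$. For integer vectors $\nu_A$, and vectors $v_A$ over that field, we then have
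\begin{equation}\label{independent}
  \sum_{A\in\mathcal R}\nu_A^\top\Omega_Av_A=0
  \quad\text{only if, for each $A$, either $\nu_A=0$ or $v_A=0$.}
\end{equation}
For the other members of the class of $A$, set $\Omega_{SA}=\Omega_AS^\top$. For a large $T$, define
\[
  \Lambda_A(\beta,e)=\Psi_s\big(T\Omega_A(X\beta+Ae)\mid\beta,X\beta+Ae\big).
\]
If $SX=X$, then $\rho(\beta,Sy)=\rho(\beta,y)$, so $w$ and $\gamma$ are invariant under $S$ and $\Lambda_{SA}=\Lambda_A$. Let $G_s$ be the law of $(\beta,F_e)$ when $(\beta,e)$ has density
\begin{equation}\label{prior}
  \psi(\beta)\prod_{j=1}^Mg(e_j)\prod_{A\in\mathcal R}\Lambda_A(\beta,e).
\end{equation}
This function is nonnegative, and the next step shows that it integrates to one.

\paragraph{Step 4: proof of (a) and (b).}
Expand each $\Lambda_A$ in its angles. Then \eqref{prior} becomes a finite sum of terms
\[
  h(\beta,e)\exp\Big\{iT\sum_{A\in\mathcal R}\nu_A^\top\Omega_A(X\beta+Ae)\Big\}.
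\]
Each amplitude $h$ is band-limited, does not depend on $T$, and is bounded by a multiple of $\psi(\beta)\prod_jg(e_j)$. Below we apply (F1) to finitely many amplitudes and directions, so all of the resulting identities are exact once $T$ is large.

Suppose that $\nu_A\ne0$ for some $A$ that uses column $j$. By \eqref{independent}, the frequency of the term in $e_j$ is a nonzero multiple of $T$. By (F1), the term integrates to zero over $e_j$. Integrating out $e_j$ therefore deletes $g(e_j)$ and every $\Lambda_A$ that uses column $j$, and changes nothing else. This can be repeated for other columns.

It follows that \eqref{prior} is a probability density. It also follows that $\beta$ and any $n-1$ of the $e_j$ are independent, with densities $\psi$ and $g$. In particular, the law of $Y$ given an irregular $A$ does not depend on $s$.

Now condition on a regular $A$. Integrate out the unused columns and substitute $Ae=y-X\beta$. The density of $(\beta,Y)$ is $\rho(\beta,y)$ times the remaining factors, whose representatives have the form $SA$ for signed permutation matrices $S$. The factor for $SA$ is evaluated at the angles
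\[
  T\Omega_{SA}\{Sy+(X-SX)\beta\}.
\]
Exactly one of these factors has $SX=X$, and it equals $\Psi_s(T\Omega_Ay\mid\beta,y)$. By \eqref{independent}, a term with $\nu_{SA}\ne0$ for any other factor has nonzero frequency in some coordinate of $\beta$. By (F1), it integrates to zero over $\beta$ for each $y$, even after multiplication by $\mu$ or $\mu^2$.

Together with \eqref{same}, this shows that $Y$ given $A$ has density
\begin{equation}\label{marginal}
  \bar\Psi(T\Omega_Ay\mid y)\rho_Y(y),
\end{equation}
which does not depend on $s$. This proves (a). It also shows that, for every measurable $f$,
\begin{equation}\label{riskformula}
  E_{G_s}[\{\mu-f(Y)\}^2\mid A]
  =\iint\{\mu-f(y)\}^2\,\Psi_s(T\Omega_Ay\mid\beta,y)\,\rho(\beta,y)\,d\beta\,dy .
\end{equation}

Under $G_s$, the vectors $\beta$ and $\epsilon$ have mean zero and are uncorrelated, with covariance matrices $\tau^2I$ and $I$. The best affine rule is thus the ridge predictor, which has risk $r$.

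Finally, apply the Riemann--Lebesgue lemma to the expansion of \eqref{prior}. As $T\to\infty$, the expectation of any bounded function of $e$ tends to its value for independent draws from $g$. By \eqref{baseline} and the choice of $M$, we get $E_{G_s}\sup_u|F_e(u)-\Phi(u)|\le3\zeta$ for large $T$.

\paragraph{Step 5: proof of (c).}
Call the angle $T(\Omega_Ay)_0$ the \emph{flag} of $A$. Let $\hat A(y)$ be a regular matrix whose flag is closest to zero, with ties broken in a fixed order. Set
\[
  f_s(y)=\theta^{-1}\sin\{T(\Omega_{\hat A(y)}y)_s\}.
\]
Fix distinct regular $A$ and $A'$. We claim that the rows of $\Omega_A$, together with row $0$ of $\Omega_{A'}$, are linearly independent over the integers. This is immediate if $A$ and $A'$ are not equivalent. If $A'=SA$ with $SX=X$, a dependence would force $S$ to be a multiple of the identity. But $S=I$ is excluded by $A'\ne A$, and $S=-I$ is excluded by $X\ne0$.

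By \eqref{marginal} and (F2), given $A$, the flag of $A$ converges in law to $\xi_{J'}$ and the flag of $A'$ converges to a uniform angle. There are at most $(2M)^n$ regular matrices. Including the irregular case,
\[
  \limsup_{T\to\infty}P\{\hat A(Y)\ne A\}
  \le\zeta'+P(|\xi_{J'}|\ge\kappa)+(2M)^n\kappa/\pi\le3\zeta' .
\]
The loss of $f_s$ never exceeds $V$. So for large $T$, the event $\{\hat A(Y)\ne A\}$ contributes at most $\zeta$ to its risk.

On the complementary event, $f_s(Y)=\theta^{-1}\sin\{T(\Omega_AY)_s\}$. By \eqref{riskformula} and (F2), the risk of this last rule given $A$ converges to
\[
  E_0\int(\mu-\theta^{-1}\sin\alpha_s)^2\,\Psi_s(\alpha\mid\beta,Y)\,d\alpha
  \le\zeta+E_0[\{1-w(Y)\}V]\le2\zeta,
\]
where we used \eqref{signal}. Hence $f_s$ has risk at most $4\zeta$ for large $T$.

\paragraph{Step 6: proof of (d).}
The outcomes other than $k$ are independent of $(B_k,Y_k)$, and their law does not depend on $s$. By conditioning on them, it suffices to bound $L^{-1}\sum_sE_{G_s}\{\mu-f(Y)\}^2$ from below, uniformly in $f$.

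Fix a regular $A$ and average \eqref{riskformula} over $s$. Clipping both $\mu$ and $f$ to $[-c,c]$ can only reduce the loss, and it makes the loss at most $4c^2$. Since $\bar\Psi$ does not involve $\beta$, the average is at least
\[
  \int\var_0(\bar\mu\mid Y=y)\,\bar\Psi\,\rho_Y\,dy
  -4c^2\iint\Big|\frac1L\sum_{s=1}^L\Psi_s-\bar\Psi\Big|\,\rho\,d\beta\,dy,
\]
where $\Psi_s$ and $\bar\Psi$ are evaluated at $\alpha=T\Omega_Ay$. This bound does not involve $f$.

By (F2) and \eqref{baseline}, the first term converges to a limit of at least $r-\zeta$. By (F2), \eqref{decoy} and $w\le1$, the subtracted term converges to a limit of at most $\zeta$. Since $A$ is regular with probability at least $1-\zeta$, every procedure has average risk at least $(1-\zeta)(r-3\zeta)$ once $T$ is large.

Choosing $\zeta$ small in terms of $\eta$ and $r$, and $T$ large enough for all the preceding steps, completes the proof.

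\end{appendices}

\end{document}
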